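# TOTAL VARIATION MINIMIZATION WITH FINITE ELEMENTS: THE SHARP RATE OF THE PRIMAL-DUAL ITERATION ON THE SQUARE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual iteration with constant step sizes is analyzed for the piecewise affine discretization of the isotropic Rudin–Osher–Fatemi problem on quasi-uniform triangulations of the unit square. The data are bounded, the primal initial value vanishes, the dual one is $H^1$ regular, and the usual step-size condition holds strictly. The $L^2$ error of the $n$th iterate is shown to be at most $C(e^{-ct}+(\sigma/t)^{3/4}+h^{1/4})$, where $t=n\tau$ and $\sigma\le1$ is the ratio of the primal step size $\tau$ to the dual one. The general theory provides the exponent $1/2$. The exponent $3/4$ is proved to be optimal in the worst case. For $h\le c\varepsilon^4$ and the best such step sizes, the worst-case number of iterations needed for the accuracy $\varepsilon$ is of exact order $h^{-1}\varepsilon^{-2/3}|\log\varepsilon|^{1/2}$. This is below the bound $h^{-1}\varepsilon^{-1}$ known for accelerated first order methods.

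**Key words.** total variation, finite elements, primal-dual algorithm, convergence rate, error bound

**AMS subject classifications.** 65K10, 65N15, 65N30, 49M29

## 1. Introduction

Let $\Omega=(0,1)^2$, $\alpha>0$, and $g\in L^\infty(\Omega)$. We are interested in the cost of computing the minimizer $u\in BV(\Omega)$ of the Rudin–Osher–Fatemi functional

$$E(v)=|Dv|(\Omega)+(\alpha/2)\|v-g\|^2,$$

where $\|\cdot\|$ is the $L^2$ norm. Bartels [Bar12] restricted $E$ to continuous, piecewise affine functions and computed the discrete minimizer $u_h$ with the algorithm of Chambolle and Pock [CP11]. He interpreted the algorithm as a discretization, with time-step size $\tau$, of the regularized flow

$$\partial_tu-\operatorname{div}p=-\alpha(u-g),\qquad -\sigma\partial_tp+\nabla u\in\partial I_B(p),$$

in which $I_B$ is the indicator functional of the constraint $|p|\le1$. With $t_n=n\tau$, his Proposition 3.1 yields $\min_{k\le n}\|u_h-u^k\|\le Ct_n^{-1/2}$. Stability requires $\tau\le C\sigma^{1/2}h$, so that for $\sigma=1$ this guarantees the accuracy $\varepsilon$ within $O(h^{-1}\varepsilon^{-2})$ steps. The accelerated methods of [BT09, CP11] reduce the bound to $O(h^{-1}\varepsilon^{-1})$. These estimates use only the convexity of the total variation, and they leave open how fast the iteration really converges.

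We answer this question for quasi-uniform triangulations and $\sigma\le 1$, under the step-size condition (4.1). The primal variable starts from zero and the dual variable from an $H^1$ regular field, for example zero. Theorem 4.1 states that every iterate satisfies

$$\|u-u^n\|\le C\big(e^{-ct_n}+(\sigma/t_n)^{3/4}+h^{1/4}\big).\tag{1.1}$$

The constants are independent of $h$, $\tau$, and $\sigma$, and they depend on $g$ only through a bound for $\|g\|_{L^\infty(\Omega)}$. No regularity or nondegeneracy of the solution is assumed. The last term is the standard a priori bound for $\|u-u_h\|$; cf. [WL11, Bar15].

Theorem 5.1 shows that the worst-case error is at least $c(e^{-\alpha t_n}+(\sigma/t_n)^{3/4})$ whenever $t_n\ge1$ and $h\le c(\sigma/t_n)^{3/2}$. For fixed $\sigma$, the exponent $3/4$ cannot be improved even if both variables start from zero. For $h\le c\varepsilon^4$ we thus obtain the following worst-case iteration numbers.

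| step sizes | known bound | exact order |
|---|---|---|
| $\sigma=1$, $\tau\sim h$ | $h^{-1}\varepsilon^{-2}$ | $h^{-1}\varepsilon^{-4/3}$ |
| optimized | $h^{-1}\varepsilon^{-1}$ (accelerated methods) | $h^{-1}\varepsilon^{-2/3}\lvert\log\varepsilon\rvert^{1/2}$ (constant steps) |

In terms of the squared error, the unmodified algorithm with a suitable $\sigma$ converges like $(nh)^{-3}$, up to a logarithm, until the discretization bound is reached. The rate $n^{-2}$ is optimal for general saddle-point problems of this type [OX21], so the gain has to come from the total variation itself. It is due to the curvature of the Euclidean unit disk and disappears for the anisotropic total variation; cf. Remark 5.1.

The proof has three ingredients. The first is geometric: if a field with $|p|\le1$ misses an attainable bounded divergence by $m$, then it lies within $Cm^{1/3}$ of a field that attains it and satisfies the same constraint. The second is a functional that decreases along the iteration and controls the last iterate. The third is a regularity estimate for the dual iterates, which do not belong to $H(\operatorname{div};\Omega)$. It makes the geometric estimate applicable to them on unstructured meshes.

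The use of error bounds to derive convergence rates is classical; see [LT93, BNPS17]. For a fixed conic program, Hölder error bounds are known [Stu00], and restarted primal-dual methods have been analyzed through the geometry of sublevel sets [XF26]. The exponents and constants there depend on the finite-dimensional instance, and hence on the mesh. A recent survey of solvers for $E$ is contained in [BK26]. The methods of [Bar16, JLLO19] weaken the dependence on $h$ by solving an elliptic problem in each step. We make no comparison with such methods, since the algorithm studied here involves only the mass matrix. We borrow the proximal point form of the iteration from [HY12], the duality of flows and cuts from [Str83], and the comparison of a solution with a mollification from [Kuz76]. Our decreasing functional is in the spirit of the Douglas–Rachford envelope [PSB14].

Section 2 collects notation and standard estimates, and section 3 proves the error bound. The estimate (1.1) is derived in section 4 and its optimality in section 5.

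## 2. Preliminaries

We write $(\cdot,\cdot)$ for the $L^2$ inner product and $\|\cdot\|_s$ for the $L^s$ norm. We set

$$B=\{q\in L^\infty(\Omega;\mathbb R^2):|q|\le1\},\qquad K=B\cap H_0(\operatorname{div};\Omega),$$

so that $(q,\nabla v)=-(\operatorname{div}q,v)$ for $q\in K$ and $v\in H^1(\Omega)$. We fix $\Lambda\ge1$ and $0<\theta<1$ and assume $\alpha\|g\|_\infty\le\Lambda$. Positive constants $c,C$ depend only on $\alpha$, $\Lambda$, $\theta$, and the regularity of the meshes.

### 2.1. Finite element spaces

Let $\mathcal T_h$ be a shape regular, quasi-uniform triangulation of $\Omega$ with mesh-size $h$. Let $\mathcal S^1(\mathcal T_h)$ be the space of continuous, piecewise affine functions, $Q_h$ the $L^2$ projection onto it, and $\Pi_h$ the elementwise mean. The number $\|\nabla\|=\max_{0\ne v\in\mathcal S^1(\mathcal T_h)}\|\nabla v\|/\|v\|$ satisfies $\|\nabla\|\ge1$ and $c\le h\|\nabla\|\le C$. For $q\in L^2(\Omega;\mathbb R^2)$ we define $\operatorname{div}_hq\in\mathcal S^1(\mathcal T_h)$ by

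$$(\operatorname{div}_hq,v)=-(q,\nabla v)\quad\text{for all }v\in\mathcal S^1(\mathcal T_h).$$

For $q\in K$ we have $\operatorname{div}_h\Pi_hq=Q_h\operatorname{div}q$. The projection $Q_h$ is stable in $L^s(\Omega)$ for $1\le s\le\infty$ [DDW75]. Interpolation and inverse estimates then give $\|\nabla Q_hv\|\le C\|\nabla v\|$ and

$$\|v-Q_hv\|_1+h\|\nabla(v-Q_hv)\|_1\le Ch^2\|D^2v\|_1.$$

### 2.2. Smoothing by reflection

Functions are extended to $\mathbb R^2$ by even reflection across the sides of $\Omega$. For vector fields, the tangential component is reflected evenly and the normal component oddly. Let $J_r$ be the convolution of the extension with a radial mollifier of radius $r$. It is self-adjoint in $L^2$, a contraction in every $L^s$, and maps $B$ into $B$. It commutes with the gradient and, on $H_0(\operatorname{div};\Omega)$, with the divergence.

Outside section 3 we always take

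$$r=h^{1/2},\qquad J=J_r,\qquad J_h=Q_hJ.$$

We have $\|D^2Jv\|_1\le C\min\{r^{-1}|Dv|(\Omega),r^{-2}\|v\|_1\}$. Hence for $v\in BV(\Omega)$

$$\begin{gathered}\|\nabla(Jv-J_hv)\|_1\le C\min\{r|Dv|(\Omega),\|v\|_1\},\qquad\|\nabla J_hv\|\le Cr^{-1}\|v\|,\\ \|v-Jv\|_1+\|v-J_hv\|_1\le Cr|Dv|(\Omega).\end{gathered}\tag{2.1}$$

We also use the horizontal averages $Av=\int_0^1v\,\mathrm dx_1$ for functions and $Aq=(0,Aq_2)$ for fields $q=(q_1,q_2)$. The operator $A$ is a self-adjoint contraction in $L^2$, maps $B$ into $B$, commutes with $J$ and with the gradient, and does not increase the total variation.

### 2.3. Optimality conditions

The minimizer satisfies $\|u\|_\infty\le\|g\|_\infty$, and there exists $p\in K$ with

$$\operatorname{div}p=\kappa:=\alpha(u-g),\qquad|Du|(\Omega)=-(\kappa,u);$$

cf. [Bar15, Chap. 10]. In particular, $\|\kappa\|_\infty\le2\Lambda$ and $|(\kappa,v)|\le\|\nabla v\|_1$ for $v\in H^1(\Omega)$. By [Bar12, Lem. 3.1] there is a piecewise constant $p_h\in B$ with

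$$\operatorname{div}_hp_h=\alpha(u_h-Q_hg),\qquad(p_h,\nabla u_h)=\|\nabla u_h\|_1.\tag{2.2}$$

Expanding the square gives

$$E(u_h)-E(u)=\|\nabla u_h\|_1+(\kappa,u_h)+(\alpha/2)\|u-u_h\|^2.$$

By (2.1) and $\|J_hu\|_\infty\le C$, the left-hand side is at most $E(J_hu)-E(u)\le Cr$. Therefore

$$0\le\|\nabla u_h\|_1+(\kappa,u_h)\le Cr,\qquad\|u-u_h\|^2+\|u-J_hu\|^2\le Cr.\tag{2.3}$$

## 3. Distance to the dual solutions

In this section $\kappa$ is any function with $\|\kappa\|_\infty\le\Lambda$, and the constants depend only on $\Lambda$.

**THEOREM 3.1 (error bound).** *Assume that $\kappa=\operatorname{div}\bar p$ for some $\bar p\in K$. For every $p\in K$ there exists $p'\in K$ with $\operatorname{div}p'=\kappa$ and*

$$\|p-p'\|\le C\|\operatorname{div}p-\kappa\|^{1/3}.$$

We call a field *smooth* if its extension belongs to $C^\infty(\mathbb R^2;\mathbb R^2)$. For a piecewise smooth oriented path $\gamma$ with length $|\gamma|$ and unit normal $\nu$, the *defect* of a smooth field $z\in K$ is

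$$\delta_z(\gamma)=\int_\gamma(1-z\cdot\nu)\,\mathrm ds.$$

The integrand is nonnegative.

A *cut* is a connected component of $\{v=s\}\cap\Omega$, where $v\in C^\infty(\mathbb R^2)$ and $s$ is a regular value, oriented by $\nu=\nabla v/|\nabla v|$. It is a closed curve or an arc with both ends on $\partial\Omega$, and it divides $\Omega$ into two parts. We apply Gauss' theorem and the relative isoperimetric inequality [AFP00] to the smaller part. With an absolute constant $c_0\ge1$, this gives for every smooth field $z$

$$\Big|\int_\gamma z\cdot\nu\,\mathrm ds\Big|\le c_0\min\{1,|\gamma|\}\|\operatorname{div}z\|,\qquad\Big|\int_\gamma z\cdot\nu\,\mathrm ds\Big|\le c_0^2|\gamma|^2\|\operatorname{div}z\|_\infty.\tag{3.1}$$

A cut is *long* if $|\gamma|\ge L_0:=1/(4c_0^2\Lambda)$. The next lemma shows that a field has almost unit length, in the mean, on the union of all long cuts with small defect.

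**LEMMA 3.1 (saturation).** *Let $\delta>0$ and let $z\in K$ be smooth with $\|\operatorname{div}z-\kappa\|\le\delta$. If $R$ is a union of long cuts with $\delta_z(\gamma)\le\delta$, then*

$$\int_{\overline R}(1-|z|)\,\mathrm dx\le C\delta^{2/3}.$$

*Proof.* Set $L=\delta^{1/3}$. We may assume that $L$ is small.

*Step 1: closed paths.* Let $\Gamma\subset[-1,2]^2$ be a closed path contained in a strip of width $H$. Its winding number $\omega$ vanishes outside the convex hull of $\Gamma$ and has total variation at most $|\Gamma|$. Hence $\|\omega\|_{L^1(\mathbb R^2)}\le H|\Gamma|$ and $\|\omega\|_{L^2(\mathbb R^2)}\le C|\Gamma|$. Splitting $\operatorname{div}z=\kappa+(\operatorname{div}z-\kappa)$, we find

$$\Big|\int_\Gamma z\cdot\nu\,\mathrm ds\Big|=\Big|\int_{\mathbb R^2}\omega\operatorname{div}z\,\mathrm dx\Big|\le C|\Gamma|(H+L^3).\tag{3.2}$$

*Step 2: flatness.* Every $x\in R$ is the midpoint of a path $\gamma$ with length $2L$ and defect at most $2L^3$. To obtain it, follow the cut through $x$ in both directions, and continue along its mirror image if $\partial\Omega$ is reached.

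Let $y_\pm$ be the ends of $\gamma$ and $\eta=2L-|y_+-y_-|$. The path lies in the ellipse with foci $y_\pm$ and major axis $2L$, whose semiminor axis is at most $(L\eta)^{1/2}$. We close $\gamma$ by its chord and deduce from (3.2) that

$$2L-2L^3\le\int_\gamma z\cdot\nu\,\mathrm ds\le2L-\eta+CL\big((L\eta)^{1/2}+L^3\big).$$

Thus $\eta\le CL^3$, and $\gamma$ stays within $CL^2$ of the line through $y_\pm$.

Let $\nu_x$ be the normal of the chord. For fixed $\lambda\ge1$ define

$$T_\lambda(x)=\{y:|(y-x)\cdot\nu_x^\perp|\le L/4,\ |(y-x)\cdot\nu_x|\le\lambda L^2\}.$$

Choose coordinates with $y_\pm=(\pm(L-\eta/2),0)$, so that $|x_1|\le\eta/2$ and $|x_2|\le CL^2$. For $|t|\le(\lambda+C)L^2$ consider the polygonal path with vertices $y_-$, $(-L/2,t)$, $(L/2,t)$, $y_+$. Its length is at most $2L+C_\lambda L^3$. Comparing it with $\gamma$ by (3.2), we see that the flux through it is at least $2L-C_\lambda L^3$. Its defect, and hence that of its middle segment, is therefore at most $C_\lambda L^3$. Integration over $t$ gives

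$$\int_{T_\lambda(x)}(1-z\cdot\nu_x)\,\mathrm dy\le C_\lambda L^5.\tag{3.3}$$

*Step 3: covering.* Let $T'(x)\subset T_1(x)$ be the concentric rectangle with half-length $L/16$ and half-width $L^2$. Suppose that $\xi\in T'(x)\cap T'(y)$ for some $x,y\in R$, and that $\vartheta=|\nu_x-\nu_y|\ge L$. The rectangle parallel to $T'(x)$ with center $\xi$, half-length $L^2/(16\vartheta)$, and half-width $L^2$ lies in $T_3(x)\cap T_3(y)$. Its area is $L^4/(4\vartheta)$, and on it

$$(1-z\cdot\nu_x)+(1-z\cdot\nu_y)\ge2-|\nu_x+\nu_y|\ge\vartheta^2/4.$$

Now (3.3) implies $\vartheta\le CL$. Consequently, there is $\lambda=\lambda(\Lambda)$ such that $y\in T_\lambda(x)$ whenever $T'(x)$ and $T'(y)$ intersect.

Select a maximal disjoint family of rectangles $T'(x^i)$ with $x^i\in R$. It has at most $CL^{-3}$ members, and the closed rectangles $T_\lambda(x^i)$ cover $\overline R$. Summing (3.3) over this family yields the bound $CL^2$. ∎

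*Proof of Theorem 3.1.* We may assume that $p$ and $\bar p$ are smooth. The general case follows by applying the result to $J_rp$ and $J_r\bar p$ and taking a weak limit as $r\to0$. We may also assume that $m=\|\operatorname{div}p-\kappa\|$ satisfies $0<m\le1/(4c_0)$, since otherwise $p'=p$ or $p'=\bar p$ will do.

Let $\delta_k=2^kc_0m$ and let $k_*\ge2$ be the largest index with $\delta_{k_*}\le1$. For $1\le k<k_*$ let $R_k$ be the closure in $\Omega$ of the union of all long cuts with $\delta_p(\gamma)\le\delta_k$. Set $R_0=\emptyset$, $R_{k_*}=\Omega$, and

$$\chi=2^{1-k}\quad\text{on }R_k\setminus R_{k-1},\qquad1\le k\le k_*.$$

We claim that every cut satisfies

$$\int_\gamma(\bar p-p)\cdot\nu\,\mathrm ds\le\int_\gamma\chi(1-p\cdot\nu)\,\mathrm ds.\tag{3.4}$$

By (3.1), the left-hand side is at most $c_0m\min\{1,|\gamma|\}$. There are three cases.

- If $\gamma$ is not long, then (3.1) applied to $\bar p$ and to $p-\bar p$ gives $\delta_p(\gamma)\ge|\gamma|/2$. Since $\chi\ge2c_0m$, the claim follows.
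- If $\gamma$ is long and $\delta_p(\gamma)\le\delta_1$, then $\chi=1$ on $\gamma$, and the claim follows from $\bar p\cdot\nu\le1$.
- Otherwise, there is $k\in\{2,\dots,k_*\}$ with $\gamma\subset R_k$ and $\delta_p(\gamma)>\delta_{k-1}$. The right-hand side is then at least $2^{1-k}\delta_{k-1}=c_0m$.

Sard's theorem and the coarea formula turn (3.4) into

$$(\bar p-p,\nabla v)\le\int_\Omega\chi\,(|\nabla v|-p\cdot\nabla v)\,\mathrm dx=\max_{q\in B}\,(\chi(q-p),\nabla v)$$

for all $v\in C^\infty(\mathbb R^2)$, and by density for all $v\in H^1(\Omega)$. Thus the weakly compact convex set $\chi(B-p)$ cannot be strictly separated in $L^2$ from the closed affine space $\bar p-p+(\nabla H^1(\Omega))^\perp$. The two sets therefore intersect, which means that there is $q\in B$ with

$$p'=(1-\chi)p+\chi q\in K,\qquad\operatorname{div}p'=\kappa.$$

Let $z$ be either $p'$ or $(p+p')/2$. For small $r$, the function $\operatorname{div}J_rz$ is within $2m$ of both $\kappa$ and $\operatorname{div}p$. By (3.1), the cuts defining $R_k$ have defect at most $2\delta_k$ with respect to $J_rz$. Applying Lemma 3.1 and letting $r\to0$, we get

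$$\int_{R_k}(1-|z|)\,\mathrm dx\le C\delta_k^{2/3}.$$

This also holds for $k=k_*$, because $\delta_{k_*}>1/2$.

On $R_1$ we use $|p'-p|^2\le8(1-|p+p'|/2)$. Elsewhere we have $\chi\le1/2$ and $1-|p'|^2\ge\chi(1-\chi)|q-p|^2$, so that $|p'-p|^2\le4\chi(1-|p'|)$. Altogether,

$$\|p'-p\|^2\le C\sum_{k\ge1}2^{-k}(2^km)^{2/3}\le Cm^{2/3}.\qquad∎$$

## 4. Rate of convergence

We consider Algorithm $(P1)$ of [Bar12] with vanishing primal initial value and with the index of the dual variable shifted by one. We write $d_tv^{n+1}=(v^{n+1}-v^n)/\tau$ and assume throughout that

$$0<\sigma\le1,\qquad\tau^2\|\nabla\|^2\le\theta\sigma.\tag{4.1}$$

In particular, $\tau\le\min\{1,Ch\}$. A pair $(g,p_{\rm in})$ is called *admissible* if $\alpha\|g\|_\infty\le\Lambda$, $p_{\rm in}\in K\cap H^1(\Omega;\mathbb R^2)$, and $\|\nabla p_{\rm in}\|\le\Lambda$.

**ALGORITHM $(P1)$.** Set $u^0=0$ and $p^0=\Pi_hp_{\rm in}$. For $n=0,1,\dots$ compute $u^{n+1}\in\mathcal S^1(\mathcal T_h)$, $\widetilde u^{n+1}=2u^{n+1}-u^n$, and $p^{n+1}$ from

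$$d_tu^{n+1}-\operatorname{div}_hp^n=-\alpha(u^{n+1}-Q_hg),\qquad p^{n+1}=\frac{p^n+(\tau/\sigma)\nabla\widetilde u^{n+1}}{\max\{1,|p^n+(\tau/\sigma)\nabla\widetilde u^{n+1}|\}}.$$

**THEOREM 4.1 (convergence rate).** *If (4.1) holds and $(g,p_{\rm in})$ is admissible, then for all $n\ge1$*

$$\|u-u^n\|\le C\big(e^{-ct_n}+(\sigma/t_n)^{3/4}+h^{1/4}\big).$$

The proof is given in section 4.3.

### 4.1. A decreasing functional

Set $X^n=(u^n,p^n)$, $a^n=d_tu^n$, and $b^n=d_tp^n$. On $\mathcal S^1(\mathcal T_h)\times L^2(\Omega;\mathbb R^2)$ we use the inner product

$$\langle(v,q),(v',q')\rangle=(v,v')+\sigma(q,q')-\tau(\nabla v,q')-\tau(q,\nabla v').$$

By (4.1), the squared norm $\|(v,q)\|_*^2$ lies between $(1\mp\sqrt\theta)(\|v\|^2+\sigma\|q\|^2)$. The update of the dual variable is equivalent to

$$(\sigma b^{n+1}-\nabla\widetilde u^{n+1},p^{n+1}-q)\le0\quad\text{for all }q\in B.\tag{4.2}$$

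We add the primal equation tested with $u^{n+1}-v$. For all $X=(v,q)\in\mathcal S^1(\mathcal T_h)\times B$ this gives

$$\langle d_tX^{n+1},X^{n+1}-X\rangle+(q,\nabla u^{n+1})-(p^{n+1},\nabla v)+\alpha(u^{n+1}-g,u^{n+1}-v)\le0.\tag{4.3}$$

With $\beta=\tau+1/\alpha$, the primal equation can be written as

$$U^n:=Q_hg+\alpha^{-1}\operatorname{div}_hp^n=u^n+\beta a^{n+1}.$$

We set $V_n=\|d_tX^n\|_*^2$ and $\ell_n=(p_h-p^n,\nabla u_h)$. By (2.2) we have $\ell_n\ge0$, and the error in the discrete dual energy is

$$G_n:=(\alpha/2)\big(\|U^n\|^2-\|u_h\|^2\big)=(\alpha/2)\|U^n-u_h\|^2+\ell_n.$$

**LEMMA 4.1 (monotonicity).** *The sequence $(V_n)_{n\ge1}$ is nonincreasing. There are numbers $Z_n$, $n\ge1$, with*

$$c(G_n+V_n)\le Z_n\le C(G_n+V_n),\qquad Z_{n+1}+\frac\tau2V_{n+1}\le Z_n,\qquad Z_1\le C\|U^0\|^2.$$

*Moreover, $\|U^n-u^n\|^2\le CV_n$, $\|u^n-u_h\|^2\le CZ_n$, and $\|\nabla u^n\|_1+\|\operatorname{div}_hp^n\|\le C$.*

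*Proof.* We take $X=X^n$ in (4.3) and $X=X^{n+1}$ in the inequality of the preceding step. Their sum shows

$$V_{n+1}+2\alpha\tau\|a^{n+1}\|^2\le V_n.\tag{4.4}$$

The choice $q=p^n$ in (4.2) gives $\tau\sigma\|b^{n+1}\|^2\le-\alpha(\widetilde u^{n+1},U^{n+1}-U^n)$. We abbreviate $a=a^{n+1}$ and $a'=a^{n+2}$, so that

$$U^{n+1}=u^{n+1}+\beta a',\qquad U^n=u^{n+1}+(\beta-\tau)a,\qquad\widetilde u^{n+1}=u^{n+1}+\tau a.$$

With $\mu_0=\alpha\beta(\beta+\tau)/2$ we obtain

$$\begin{aligned}G_{n+1}-G_n+\tau\sigma\|b^{n+1}\|^2&\le\frac\alpha2\big(\beta a'-(\beta-\tau)a,\ \beta a'+(\beta-3\tau)a\big)\\&=\frac\alpha2\Big(\beta^2\big(\|a'\|^2-\|a\|^2\big)-2\beta\tau(a,a')+(4\beta\tau-3\tau^2)\|a\|^2\Big)\\&\le\mu_0\big(\|a'\|^2-\|a\|^2\big)+3\alpha\beta\tau\|a\|^2.\end{aligned}$$

Define

$$Z_n=G_n-\mu_0\|a^{n+1}\|^2+\mu_1V_n,\qquad\mu_1=\max\Big\{\frac{2\mu_0}{1-\sqrt\theta},\frac{3\alpha\beta+1}{2\alpha}\Big\}.$$

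Since $(1-\sqrt\theta)\|a^{n+1}\|^2\le V_{n+1}\le V_n$, the two-sided bound for $Z_n$ and the estimates for $U^n-u^n$ and $u^n-u_h$ follow. Adding $\mu_1$ times (4.4) to the estimate for $G_{n+1}-G_n$ yields

$$Z_{n+1}-Z_n\le-\tau\big(\|a^{n+1}\|^2+\sigma\|b^{n+1}\|^2\big)\le-\tau V_{n+1}/2.$$

In the first step we have $a^1=U^0/\beta$ and $\sigma\|b^1\|\le2\tau\|\nabla a^1\|$. Hence $V_1+\|U^1\|^2\le C\|U^0\|^2$, which gives the bound for $Z_1$.

Since $U^0=Q_h(g+\alpha^{-1}\operatorname{div}p_{\rm in})$, the quantities $Z_n$, $\|u^n\|$, and $\|\operatorname{div}_hp^n\|$ are bounded. Maximizing over $q$ in (4.2) shows

$$\|\nabla\widetilde u^{n+1}\|_1\le\|\widetilde u^{n+1}\|\,\|\operatorname{div}_hp^{n+1}\|+2\sigma\|b^{n+1}\|\le C.$$

The bound for $\|\nabla u^n\|_1$ follows by induction from $u^{n+1}=(\widetilde u^{n+1}+u^n)/2$. ∎

### 4.2. Regularity of the dual iterates

We compare the iterates with their own averages. Let $M=J$ or $M=JA$; the second choice is needed in section 5. Define the symmetric bilinear form

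$$[(v,q),(v',q')]=(v,v'-Mv')+\sigma(q,q'-Mq')-\tau(\nabla v,q'-Mq')-\tau(q-Mq,\nabla v')$$

and set $\Phi_n=[X^n,X^n]$.

**LEMMA 4.2 (regularity).** *For all $q\in B$ and $n\ge1$ we have*

$$\tfrac12d_t\Phi_n\le\alpha(g,u^n-Mu^n)-(q-Mp^n,\nabla u^n+\tau\nabla a^n-\sigma b^n)+Cr,\tag{4.5}$$

$$\sigma(p^n,p^n-Mp^n)\le2\Phi_n+8(\tau^2/\sigma)\|\nabla u^n\|^2.\tag{4.6}$$

*In particular,*

$$\sigma\|p^n-Jp^n\|^2\le C\big(Z_n+(1+t_n)r\big).\tag{4.7}$$

*Proof.* Let $\xi=Mu^n-Q_hMu^n$. By (2.1) and Lemma 4.1 we have $\|\xi\|_1+\|\nabla\xi\|_1\le Cr$. We insert $X=(Q_hMu^n,q)$ into the inequality (4.3) for $X^n$. Since $M$ is self-adjoint and commutes with the gradient, the result is

$$[d_tX^n,X^n]+(p^{n-1},\nabla\xi)+(q-Mp^n,\nabla u^n+\tau\nabla a^n-\sigma b^n)+\alpha(u^n-g,u^n-Mu^n)-\alpha(g,\xi)\le0.$$

Here $(u^n,u^n-Mu^n)\ge0$, and because $V_n\le C$ and $\tau\le Cr$,

$$[d_tX^n,X^n]=\tfrac12d_t\Phi_n+\tfrac\tau2[d_tX^n,d_tX^n]\ge\tfrac12d_t\Phi_n-Cr.$$

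This proves (4.5). The estimate (4.6) follows from Young's inequality and $\|p^n-Mp^n\|^2\le2(p^n,p^n-Mp^n)$.

Now let $M=J$ and $q=Jp^n$. The right-hand side of (4.5) is then at most $Cr$. Since $\|p^0-Jp^0\|\le Cr\|\nabla p_{\rm in}\|$, we get $\Phi_n\le C(1+t_n)r$. Finally, (4.1), (2.1), and (2.3) imply

$$(\tau^2/\sigma)\|\nabla u^n\|^2\le2\|u^n-J_hu\|^2+Ch^2\|\nabla J_hu\|^2\le C(Z_n+r).$$

With (4.6) this yields (4.7). ∎

From now on $\kappa=\alpha(u-g)$ again. The next lemma transfers Theorem 3.1 to the discrete divergence.

**LEMMA 4.3 (discrete error bound).** *There is a constant $C_*$ such that the closed convex set*

$$\mathcal P_h=\{q\in B:|(q,\nabla v)+(\kappa,v)|\le C_*r\|\nabla v\|_1\text{ for all }v\in\mathcal S^1(\mathcal T_h)\}$$

*satisfies $\operatorname{dist}_{L^2}(Jq,\mathcal P_h)\le C(\|\operatorname{div}_hq-Q_h\kappa\|+r)^{1/3}$ for all $q\in B$.*

*Proof.* Let $w=\operatorname{div}_hq-Q_h\kappa$. For $v\in H^1(\Omega)$ we have

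$$-(Jq,\nabla v)=(Jw,v)+\big\{(\kappa,J_hv)-(q,\nabla(Jv-J_hv))\big\}.$$

By (2.1), the expression in braces is bounded by $C\|v\|_1$. It therefore equals $(\kappa',v)$ for a function with $\|\kappa'\|_\infty\le C$, and $Jq\in K$ with $\operatorname{div}Jq=\kappa'+Jw$. Again by (2.1),

$$|(\kappa'-\kappa,v)|\le C_1r\|\nabla v\|_1.$$

Hence $\kappa''=\kappa'/(1+C_1r)$ satisfies $|(\kappa'',v)|\le\|\nabla v\|_1$. By the Hahn–Banach theorem, $\kappa''$ is the divergence of a field in $K$.

Theorem 3.1, with $\Lambda$ replaced by a bound for $\|\kappa''\|_\infty$, provides $q'\in K$ with $\operatorname{div}q'=\kappa''$ and $\|Jq-q'\|\le C(\|w\|+r)^{1/3}$. Since $|(\kappa-\kappa'',v)|\le2C_1r\|\nabla v\|_1$, we have $q'\in\mathcal P_h$ for $C_*=2C_1$. ∎

### 4.3. Proof of Theorem 4.1

Let $W_n=Z_n+r$ and

$$\Delta_n=\min_{q\in\mathcal P_h}\|X^n-(u_h,q)\|_*^2.$$

We have $\|\operatorname{div}_hp^n-Q_h\kappa\|^2=\alpha^2\|U^n-Q_hu\|^2\le CW_n$. Lemmas 4.1–4.3 thus give

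$$\Delta_n\le C\big(W_n+\sigma W_n^{1/3}+t_nr\big).\tag{4.8}$$

Next we take $X=(u_h,q)$ with $q\in\mathcal P_h$ in (4.3). Using (2.2) we find

$$\langle d_tX^{n+1},X^{n+1}-X\rangle+\alpha\|u^{n+1}-u_h\|^2+\ell_{n+1}\le(p_h-q,\nabla u^{n+1}).$$

The definition of $\mathcal P_h$, the bound for $\|\nabla u^{n+1}\|_1$, and (2.3) show that

$$\begin{aligned}(p_h-q,\nabla u^{n+1})&\le(\kappa-\operatorname{div}_hp_h,u^{n+1})+Cr\\&=\alpha(u-u_h,u^{n+1}-u_h)+(\kappa,u_h)+\|\nabla u_h\|_1+Cr\\&\le(\alpha/2)\|u^{n+1}-u_h\|^2+Cr.\end{aligned}$$

Choosing $q$ optimal for $\Delta_n$, we arrive at

$$\Delta_{n+1}+\tau\big(\alpha\|u^{n+1}-u_h\|^2+2\ell_{n+1}\big)\le\Delta_n+C\tau r.$$

By Lemma 4.1 we have $Z_{n+1}\le C(\|u^{n+1}-u_h\|^2+\ell_{n+1}+V_{n+1})$. Adding the inequality $Z_{n+1}+\tau V_{n+1}/2\le Z_n$ therefore gives

$$\Delta_{n+1}+Z_{n+1}+c\tau Z_{n+1}\le\Delta_n+Z_n+C\tau r.$$

We sum these estimates and use (4.8) and the monotonicity of $Z_n$. For $1\le k<n$ the result is

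$$(t_n-t_k)W_n\le C\big(W_k+\sigma W_k^{1/3}+t_nr\big).$$

Set $W(t)=W_{\lceil t/\tau\rceil}$ for $t>0$. By Young's inequality and $\tau\le1$, there is a constant $s_0\ge2$ such that

$$W(t+s)\le\tfrac18W(t)+C(\sigma/s)^{3/2}+Cr(t+s)/s\quad\text{for all }t>0,\ s\ge s_0.\tag{4.9}$$

Given $T\ge2s_0$, let $m=\lfloor T/(2s_0)\rfloor$ and $s_j=s_0+2^{-j-1}T$ for $j=1,\dots,m$. Then $s_1+\dots+s_m<T$. Starting at $T$, we apply (4.9) backward with the increments $s_1,\dots,s_m$ and obtain

$$W(T)\le8^{-m}W_1+C\sum_{j=1}^m8^{-j}\big((2^j\sigma/T)^{3/2}+2^jr\big).$$

The sums are geometric and $W_1\le C$. Hence

$$Z_n\le C\big(e^{-ct_n}+(\sigma/t_n)^{3/2}+r\big),\tag{4.10}$$

which is trivially true for $t_n<2s_0$ as well. The theorem follows from $\|u-u^n\|^2\le C(Z_n+r)$ and $r=h^{1/2}$. ∎

*Remark 4.1.* (i) The estimate (4.10) also bounds the error $G_n$ in the discrete dual energy.

(ii) The dual solution is in general not unique; cf. [Bar12, Rem. 3.3]. This is the source of the gain. The classical proof measures the distance to one fixed dual solution, which need not tend to zero. The argument above measures the distance to the nearest approximate one.

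## 5. Optimality of the rate

The slow data have many parallel cuts with zero defect. These force a horizontal flux, which is no longer needed after a very small change of the data.

*Example 5.1 (layers).* Let $N$ be a positive multiple of $4$, $\rho=1/N$, and $F=2\rho^{3/2}$. Set $\varphi(s)=\min\{1,4s,4-4s\}$. Let $\psi(s)=\sin(\pi Ns)$ on $[1/4,3/4]$ and $\psi=0$ elsewhere. Define

$$\bar p(x)=\big(\rho^{1/2}\sin(\pi x_1)\psi(x_2),\ \varphi(x_2)-\rho\psi(x_2)^2\big),\qquad\kappa=\operatorname{div}\bar p,\qquad g=-\kappa/\alpha.$$

Then $\bar p\in K$ and $\|\kappa\|_\infty\le9$. The optimality conditions show that $u=u_h=0$. The field

$$\zeta(x)=\Big(0,\ \pi\rho^{1/2}\cos(\pi x_1)\int_0^{x_2}\psi\,\mathrm ds\Big)\in H_0(\operatorname{div};\Omega)$$

satisfies $|\zeta|\le F$ and $\operatorname{div}\zeta=\kappa-A\kappa$. Consequently $\widehat p=(A\bar p+\zeta)/(1+F)$ belongs to $K$, and

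$$\widehat p_1=0,\qquad\operatorname{div}\widehat p=\kappa/(1+F),\qquad\|\nabla\widehat p\|\le10.$$

**LEMMA 5.1 (forced flux).** *There is $c_1>0$ such that in Example 5.1 the conditions $r\le c_1\rho^{3/2}$ and $\|p^n_1\|^2\le c_1\rho$ imply $\alpha\|U^n\|\ge\rho^{3/2}/8$.*

*Proof.* For $N/4\le j<3N/4$ define

$$v(x)=2j-(-1)^j\cos(\pi x_1)\quad\text{if }j\rho<x_2<(j+1)\rho.$$

Set $v=N/2-1$ for $x_2<1/4$ and $v=3N/2-1$ for $x_2>3/4$. Then $0\le v\le2/\rho$, $|Dv|(\Omega)\le C/\rho$, and $|\partial_1v|\le\pi$. The measure $D_2v$ is nonnegative and concentrated on lines on which $\bar p_2=1$. Therefore

$$-(\kappa,v)=|D_2v|(\Omega)+(\bar p_1,\partial_1v)=|D_2v|(\Omega)+\rho^{1/2}/2.$$

On the other hand, (2.1) gives $|(\kappa,v-J_hv)|\le Cr/\rho$ and

$$-(\operatorname{div}_hp^n,J_hv)\le(p^n,\nabla Jv)+Cr/\rho\le|D_2v|(\Omega)+\pi\|p^n_1\|+Cr/\rho.$$

Since $\alpha U^n=\operatorname{div}_hp^n-Q_h\kappa$ and $\|J_hv\|\le2/\rho$, we conclude that

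$$(2/\rho)\,\alpha\|U^n\|\ge\rho^{1/2}/2-\pi\|p_1^n\|-Cr/\rho.\tag{5.1}$$

For small $c_1$ the right-hand side is at least $\rho^{1/2}/4$. ∎

**THEOREM 5.1 (lower bounds).** *Let $\Lambda\ge10$ and assume (4.1).*

*(i) If $t_n\ge1$ and $h\le c(\sigma/t_n)^{3/2}$, then there is an admissible pair $(g,p_{\rm in})$ with*

$$\|u-u^n\|\ge c\big(e^{-\alpha t_n}+(\sigma/t_n)^{3/4}\big).$$

*(ii) Let $\sigma$ be fixed and allow the constants to depend on it. If $t_n\ge C$ and $h\le ct_n^{-3}$, then there is an admissible pair with $p_{\rm in}=0$ and $\|u-u^n\|\ge ct_n^{-3/4}$.*

*Proof.* In both parts we use Example 5.1 with

$$\eta\sigma/(4t_n)\le\rho^2\le\eta\sigma/t_n,$$

where $\eta\le1/16$ is a small constant. Such a choice of $N$ exists.

(i) Take $p_{\rm in}=\widehat p$. The choice $X=X^0$ in (4.3) gives

$$\langle d_tX^k,X^k-X^0\rangle+\alpha\|u^k\|^2\le-\frac F{1+F}(\kappa,u^k)\le9F\|u^k\|.$$

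Hence $\|X^n-X^0\|_*^2\le CF^2t_n$. Since $p^0_1=0$, it follows that

$$\|p_1^n\|^2\le C\rho^3t_n/\sigma\le C\eta\rho.$$

We fix $\eta$ with $C\eta\le c_1$. The condition on $h$ ensures $r\le c_1\rho^{3/2}$, and Lemma 5.1 yields $\|U^n\|\ge c\rho^{3/2}$.

Since $\|U^0\|\le CF$, Lemma 4.1 implies $(t_n-t_1)V_n\le2Z_1\le C\rho^3$. For $t_n\ge2$ we thus have $\|U^n-u^n\|\le C\rho^{3/2}t_n^{-1/2}$. Consequently, there is a constant $t_*$ such that

$$\|u-u^n\|=\|u^n\|\ge c\rho^{3/2}\ge c(\sigma/t_n)^{3/4}\quad\text{if }t_n\ge t_*.$$

For the second admissible pair $g=1/\alpha$, $p_{\rm in}=0$, the iterates are constant functions. For every $h$ and $n$ they satisfy

$$\|u-u^n\|=\alpha^{-1}(1+\alpha\tau)^{-n}\ge\alpha^{-1}e^{-\alpha t_n}.\tag{5.2}$$

The worse of the two pairs gives the assertion for $t_n\ge t_*$, and (5.2) alone gives it for $1\le t_n\le t_*$.

(ii) Take $p_{\rm in}=0$ and $M=JA$, so that $\Phi_0=0$. For $1\le k\le n$ we apply (4.5) with

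$$q=(Mp^k+\zeta)/(1+F)\in B,\qquad q-Mp^k=\zeta-Fq.$$

By (2.1) and $\operatorname{div}\zeta=\kappa-A\kappa$,

$$\alpha(g,u^k-Mu^k)\le-(\kappa,u^k-Au^k)+Cr=(\zeta,\nabla u^k)+Cr.$$

The terms $(\zeta,\nabla u^k)$ cancel in (4.5). Since $|\zeta-Fq|\le2F$, there remains

$$\tfrac12d_t\Phi_k\le F(q,\nabla u^k)+CFV_k^{1/2}+Cr.$$

With $\xi=Mu^k-Q_hMu^k$ we have

$$(1+F)(q,\nabla u^k)=-(\operatorname{div}_hp^k,Mu^k)+(p^k,\nabla\xi)-(\operatorname{div}\zeta,u^k)\le C\|u^k\|+Cr.$$

Thus $d_t\Phi_k\le CFZ_k^{1/2}+Cr$.

We may assume $r\le t_n^{-3/2}$. Then (4.10) gives $Z_k\le Ct_k^{-3/2}$ for $k\le n$, and summation yields $\Phi_n\le C(Ft_n^{1/4}+t_nr)$. The first component of $Mp^n$ vanishes, so $(p^n,p^n-Mp^n)\ge\|p_1^n\|^2$. From (4.6) and (4.1) we infer

$$\|p_1^n\|^2\le C\big(Ft_n^{1/4}+t_nr+\|u^n\|^2\big)\le C\big(\eta^{1/4}\rho+t_nr+t_n^{-3/2}\big).$$

We first fix $\eta$ small. Since $\rho\ge ct_n^{-1/2}$, the hypotheses of Lemma 5.1 then hold if $t_n$ is large and $rt_n^{3/2}$ is small. Hence $\|U^n\|\ge ct_n^{-3/4}$.

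Finally, Lemma 4.1 with $k=\lceil n/2\rceil$ gives $V_n\le2Z_k/(t_n-t_k)\le Ct_n^{-5/2}$. Therefore $\|U^n-u^n\|\le Ct_n^{-5/4}$, and the assertion follows for large $t_n$. ∎

**COROLLARY 5.1 (iteration numbers).** *Let $\Lambda\ge10$, $0<\varepsilon\le c$, and $h\le c\varepsilon^4$. Let $n(\varepsilon)$ be the least $n$ for which some $\sigma,\tau$ satisfying (4.1) give $\|u-u^n\|\le\varepsilon$ for all admissible pairs. Then*

$$c\,h^{-1}\varepsilon^{-2/3}|\log\varepsilon|^{1/2}\le n(\varepsilon)\le C\,h^{-1}\varepsilon^{-2/3}|\log\varepsilon|^{1/2}.$$

*The upper bound is achieved by $\sigma=\varepsilon^{4/3}|\log\varepsilon|$ and $\tau^2\|\nabla\|^2=\theta\sigma$. If $\sigma=1$ is prescribed, the least $n$ is of exact order $h^{-1}\varepsilon^{-4/3}$.*

*Proof.* For the stated parameters, Theorem 4.1 gives the accuracy $\varepsilon$ once $t_n\ge C|\log\varepsilon|$. Since $\tau\ge c\sigma^{1/2}h$, this is the upper bound.

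Conversely, assume that the accuracy is reached for all admissible pairs. Then (5.2) forces $t_n\ge c|\log\varepsilon|\ge1$. Moreover, $(\sigma/t_n)^{3/4}\le C\varepsilon$. This follows from Theorem 5.1(i) if its condition on $h$ holds, and otherwise from $(\sigma/t_n)^{3/4}\le Ch^{1/2}$. Hence

$$n=t_n/\tau\ge ch^{-1}t_n^{1/2}(t_n/\sigma)^{1/2}\ge ch^{-1}|\log\varepsilon|^{1/2}\varepsilon^{-2/3}.$$

For $\sigma=1$, the same arguments show that $t_n\ge c\varepsilon^{-4/3}$ is necessary and $t_n\ge C\varepsilon^{-4/3}$ is sufficient. ∎

*Remark 5.1.* (i) Theorem 4.1 fails for the anisotropic total variation, for which the constraint is $\max\{|p_1|,|p_2|\}\le1$ and the algorithm projects onto this square. In Example 5.1 take $\bar p=(\sin(\pi x_1)\psi(x_2),\varphi(x_2))$, omit the factor $\rho^{1/2}$ in $\zeta$, and set $F=2\rho$. Lemma 4.1 is unaffected, and (5.1) holds with $\rho^{1/2}$ replaced by $1$. The proof of Theorem 5.1(i) now gives $\|p_1^n\|^2\le C\rho^2t_n/\sigma\le C\eta$. Hence $\|u-u^n\|\ge c(\sigma/t_n)^{1/2}$ for $t_n\ge C$ and $h\le c\sigma/t_n$.

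(ii) The lower bounds are worst-case statements: the data depend on $\sigma/t_n$. We do not claim that the term $h^{1/4}$ in Theorem 4.1 is optimal, and the theorem does not describe the convergence to $u_h$ below that level.

(iii) Lemma 3.1 uses that cuts are curves, and the operator $J$ uses the symmetries of the square. Other domains and three-dimensional problems are not covered.

## REFERENCES

[AFP00] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, New York, 2000.

[Bar12] S. Bartels, *Total variation minimization with finite elements: Convergence and iterative solution*, SIAM J. Numer. Anal., 50 (2012), pp. 1162–1180.

[Bar15] S. Bartels, *Numerical Methods for Nonlinear Partial Differential Equations*, Springer Ser. Comput. Math. 47, Springer, Cham, 2015.

[Bar16] S. Bartels, *Broken Sobolev space iteration for total variation regularized minimization problems*, IMA J. Numer. Anal., 36 (2016), pp. 493–502.

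[BK26] S. Bartels and A. Kaltenbach, *A prox-based semi-smooth Newton method for TV-minimization*, arXiv:2605.22728, 2026.

[BNPS17] J. Bolte, T. P. Nguyen, J. Peypouquet, and B. W. Suter, *From error bounds to the complexity of first-order descent methods for convex functions*, Math. Program., 165 (2017), pp. 471–507.

[BT09] A. Beck and M. Teboulle, *Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems*, IEEE Trans. Image Process., 18 (2009), pp. 2419–2434.

[CP11] A. Chambolle and T. Pock, *A first-order primal-dual algorithm for convex problems with applications to imaging*, J. Math. Imaging Vision, 40 (2011), pp. 120–145.

[DDW75] J. Douglas, Jr., T. Dupont, and L. Wahlbin, *The stability in $L^q$ of the $L^2$-projection into finite element function spaces*, Numer. Math., 23 (1975), pp. 193–197.

[HY12] B. He and X. Yuan, *Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective*, SIAM J. Imaging Sci., 5 (2012), pp. 119–149.

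[JLLO19] M. Jacobs, F. Léger, W. Li, and S. Osher, *Solving large-scale optimization problems with a convergence rate independent of grid size*, SIAM J. Numer. Anal., 57 (2019), pp. 1100–1123.

[Kuz76] N. N. Kuznetsov, *Accuracy of some approximate methods for computing the weak solutions of a first-order quasi-linear equation*, USSR Comput. Math. Math. Phys., 16 (1976), pp. 105–119.

[LT93] Z.-Q. Luo and P. Tseng, *Error bounds and convergence analysis of feasible descent methods: A general approach*, Ann. Oper. Res., 46 (1993), pp. 157–178.

[OX21] Y. Ouyang and Y. Xu, *Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems*, Math. Program., 185 (2021), pp. 1–35.

[PSB14] P. Patrinos, L. Stella, and A. Bemporad, *Douglas–Rachford splitting: Complexity estimates and accelerated variants*, in Proceedings of the 53rd IEEE Conference on Decision and Control, 2014.

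[Str83] G. Strang, *Maximal flow through a domain*, Math. Programming, 26 (1983), pp. 123–143.

[Stu00] J. F. Sturm, *Error bounds for linear matrix inequalities*, SIAM J. Optim., 10 (2000), pp. 1228–1248.

[WL11] J. Wang and B. J. Lucier, *Error bounds for finite-difference methods for Rudin–Osher–Fatemi image smoothing*, SIAM J. Numer. Anal., 49 (2011), pp. 845–868.

[XF26] Z. Xiong and R. M. Freund, *Level-set geometry and the theoretical performance of PDHG for conic linear optimization*, arXiv:2609.19097, 2026.
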